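\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PM}{\mathcal{P}_M}
\newcommand{\OT}{\operatorname{OT}_\varepsilon}
\newcommand{\Se}{S_\varepsilon}
\newcommand{\amin}{a_{\min}}
\newcommand{\bmin}{b_i^{\min}}
\newcommand{\Dsep}{\Delta_{\min}}
\newcommand{\sep}{\operatorname{sep}}
\newcommand{\etaret}{\eta_{\mathrm{ret},i}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{asu}{Assumption}

\title{A Short Proof of Convergence for Sinkhorn Based Associative Memory
Retrieval Using the 1-Wasserstein Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Mustafi and Mukherjee on geometric
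convergence and basin invariance for spherical Hellinger Kantorovich (SHK)
retrieval of weighted point clouds. The iterates are compared in the
1-Wasserstein distance, and the SHK distance is never used. The Sinkhorn
divergence is then Lipschitz by the mean value theorem, and the size of a step
can be read off from the update formula. One geometric series gives all the
conclusions, with the original constants and no additional hypothesis. We also
prove the accompanying capacity and stability theorems, the former without any
restriction on the entropic regularization.
\end{abstract}

\section{Introduction}

An associative memory recovers a stored pattern from a corrupted copy by
descending an energy \citep{hopfield1982neural}. Dense memories sharpen this
energy in order to store more patterns
\citep{krotov2016dense,ramsauer2020hopfield}. The patterns need not be vectors:
\citet{tankala2025dense} store Gaussian distributions, and
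\citet{mustafi2026sinkhorn}, cited below as [MM], store finitely supported
probability measures $X_1,\dots,X_N$. In [MM] a query $\xi$ follows SHK gradient
descent, which moves and reweights its atoms, on the energy
\begin{equation}\label{eq:energy}
E(\xi)=-\frac1\beta\log\sum_{j=1}^N e^{-\beta \Se(\xi,X_j)},\qquad \beta>0,
\end{equation}
where $\Se$ is the Sinkhorn divergence.

The main result of [MM], Theorem 2 there, says that under local smoothness and a
Polyak--\L{}ojasiewicz (PL) inequality, a query starting well inside a basin
stays there and converges geometrically to the minimizer in that basin. Its
proof, the only earlier one we know of, rests on nine lemmas and works with the
Riemannian SHK distance on the manifold of $M$-atom measures. It bounds the
length of retraction curves in two ways, compares this distance with Euclidean
coordinates to obtain a limit, and integrates gradients along curves to return to
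$\Se$. Weak convergence is then deduced from the metrization theorem for $\Se$.

In this paper we use the fact that the SHK distance appears neither in the
hypotheses nor in the conclusions. The steps just listed can be replaced by two
elementary inequalities for the 1-Wasserstein distance,
\[
|\Se(\xi',\nu)-\Se(\xi,\nu)|\le D\,W_1(\xi,\xi'),\qquad
D\,W_1(\xi,\Phi_\eta(\xi))\le GS_\eta\,\eta\,
\|\operatorname{grad}_{\mathrm{SHK}}E(\xi)\|.
\]
Here $\Phi_\eta$ is one retrieval step, $D$ is the diameter of the domain, and
$G,S_\eta$ are exactly the constants of [MM].

The ingredients have precedents. Summing step lengths under a gradient inequality
is classical \citep{polyak1963gradient,absil2005convergence}; see
\citet{rebjock2023fast} for manifolds. Closest to our use of $W_1$ is the work of
\citet{wang2026convergence}, who show that Wasserstein--Fisher--Rao descent for
Gaussian mixtures has finite length in the bounded-Lipschitz metric. Wasserstein
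Lipschitz bounds for entropic transport costs were proved by
\citet{eckstein2022quantitative}. Interpolating a step to keep iterates in a
neighborhood is a familiar device, used for measures by
\citet{bonet2026difference}. Our Lemma~\ref{lem:match} is a shortened form of
Lemma 1 of [MM]. None of these results is assumed below.

\begin{itemize}
\item \textbf{Convergence and basin invariance from one estimate.}
We prove the whole of Theorem 2 of [MM] from three short lemmas. The argument
also repairs a step. The invariance induction in [MM] applies at time $k$ a
gradient bound (Lemma 4 there) whose proof assumes that iterate $k+1$ is already
in the basin. We stop the step at the boundary of the basin instead.
\item \textbf{Capacity and stability.}
We also prove the other two theorems of [MM]. A centering identity removes the
smallness condition on $\varepsilon$ from the capacity theorem, and the two
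inequalities above give the stability of stored patterns.
\end{itemize}

\section{Setting and notations}

The domain $\Omega\subset\R^d$ is a bounded convex open set of diameter $D$. For
$x\in\Omega^M$ put $d_\partial(x)=\min_m\operatorname{dist}(x_m,\partial\Omega)$
and $\sep(x)=\min_{m\ne n}\|x_m-x_n\|$; conditions on separation are void if
$M=1$. Given $0<\amin<1/M$ and $\Dsep>0$, let $\PM$ be the set of probability
measures $\xi=\sum_{m=1}^Ma_m\delta_{x_m}$ on $\Omega$ with $\min_ma_m>\amin$ and
$\sep(x)>\Dsep$. The patterns are $X_i=\sum_mb_{i,m}\delta_{y_{i,m}}\in\PM$.

All measures in this paper are finitely supported. With $\Pi(\xi,\nu)$ the set of
couplings, let
\begin{align*}
\OT(\xi,\nu)&=\min_{\pi\in\Pi(\xi,\nu)}\int\tfrac12\|x-y\|^2\,d\pi
+\varepsilon\operatorname{KL}(\pi\,\|\,\xi\otimes\nu),\\
\Se(\xi,\nu)&=\OT(\xi,\nu)-\tfrac12\OT(\xi,\xi)-\tfrac12\OT(\nu,\nu).
\end{align*}
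We write $F_i=\Se(\cdot,X_i)$. The basin of $X_i$ is
$B_i(r)=\{\xi\in\PM:F_i(\xi)\le r\}$, and $E_i^*(r)=\inf_{B_i(r)}E$. We use the
metric $W_1$ in its dual form,
\[
W_1(\xi,\xi')=\sup\Big\{\int\varphi\,d(\xi'-\xi)\;:\;
\varphi:\Omega\to\R\text{ is 1-Lipschitz}\Big\}.
\]
Convergence of weights and atoms implies convergence in $W_1$, which implies weak
convergence.

We quote two standard facts from \citet[Propositions 1 and 2, Theorem
1]{feydy2019interpolating}. The first is already needed to define the algorithm.
The second is used only for Theorem~\ref{thm:capacity}.
\begin{itemize}
\item[(F1)] There are potentials $(f_{\xi,\nu},g_{\xi,\nu})$, unique up to adding
opposite constants, such that
\begin{equation}\label{eq:potential}
f_{\xi,\nu}(x)=-\varepsilon\log\int
\exp\Big(\frac{g_{\xi,\nu}(y)-\frac12\|x-y\|^2}{\varepsilon}\Big)\,d\nu(y)
\qquad(x\in\overline\Omega),
\end{equation}
and likewise with $(f,\xi)$ and $(g,\nu)$ exchanged. Along line segments of pairs
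of probability measures, $\OT$ is continuous and differentiable, with first
variation $(f_{\xi,\nu},g_{\xi,\nu})$ at $(\xi,\nu)$.
\item[(F2)] $\Se\ge0$ for probability measures with bounded support in $\R^d$.
\end{itemize}

\section{Theoretical Guarantees}

Theorems and assumptions are numbered as in [MM]. The retrieval step $\Phi_\eta$,
the assumptions and the sampling model are written out in
Appendices~\ref{app:step}--\ref{app:sampling}, and the proofs are in
Appendix~\ref{app:proofs}. We begin with the separation of random patterns.

\begin{theorem}[Exponential capacity for every regularization]\label{thm:capacity}
Let $\gamma,p\in(0,1)$, and draw $N=\lfloor\sqrt{2p}\,e^{\gamma^2d/4}\rfloor$
patterns as in Appendix~\ref{app:sampling}. Put
$d_{\min}=\sqrt{2(1-\gamma)}\,R_0$ and $\Delta=d_{\min}^2/4$. With probability at
least $1-p$, for all $\varepsilon>0$ and $0<r\le d_{\min}^2/32$,
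\[
F_j(\xi)-F_i(\xi)\ge\Delta\qquad\text{whenever }\xi\in B_i(r)\text{ and }j\ne i.
\]
In particular, no two of the basins $B_i(r)$ meet.
\end{theorem}

Theorem 1 of [MM] is the case $r=d_{\min}^2/32-\varepsilon\log M>0$.

For retrieval, fix $i$ and put $\bmin=\min_mb_{i,m}$,
$d_i^\partial=d_\partial(y_i)$ and $s_i=\sep(y_i)$. Choose
\[
0<\delta_i<\min\Big\{d_i^\partial,\frac{s_i-\Dsep}2\Big\},\qquad
0<\tau_i<\bmin-\amin .
\]
With $\lambda>0$ the Hellinger scale of the algorithm, set
\begin{gather*}
\etaret=\min\Big\{\frac{\lambda^2}{2D^2}\log\frac{\bmin-\tau_i}{\amin},\;
\frac{d_i^\partial-\delta_i}{2D},\;\frac{s_i-2\delta_i-\Dsep}{2D}\Big\},\\
G=D\sqrt{1+D^2/\lambda^2},\qquad
S_\eta=\min\big\{e^{\eta D^2/\lambda^2},\,\amin^{-1/2}\big\}.
\end{gather*}
The first entry of $\etaret$ decides which term of the last minimum is smaller:
\begin{equation}\label{eq:S}
S_\eta=e^{\eta D^2/\lambda^2}<\amin^{-1/2}\qquad\text{for }0<\eta\le\etaret.
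\end{equation}

\begin{theorem}[Main theorem: geometric convergence and basin invariance]
\label{thm:main}
Suppose that
\begin{equation}\label{eq:radius}
0<r<\min\Big\{\frac{\amin\delta_i^2}2,\frac{\tau_i(s_i-\delta_i)^2}4\Big\}
-\varepsilon\log M,
\end{equation}
that Assumptions~\ref{asu:smooth}--\ref{asu:PL} hold, and that
$0<\eta<\min\{1/L,1/\mu,\etaret\}$. Let $\xi^{(0)}\in B_i(r)$ and
$\xi^{(k+1)}=\Phi_\eta(\xi^{(k)})$, and put
\[
H_0=E(\xi^{(0)})-E_i^*(r),\qquad q=\sqrt{1-\mu\eta},\qquad
C=\frac{GS_\eta\sqrt{2\eta H_0}}{1-q}.
\]
If all the iterates lie in $B_i(r)$, then:
\begin{enumerate}
\item $\Se(\xi^{(k)},X_i^*(r))\le D\,W_1(\xi^{(k)},X_i^*(r))\le Cq^k$ for all
$k\ge0$.
\item $\xi^{(k)}$ converges weakly to $X_i^*(r)$.
\item For $\delta>0$, we have $\Se(\xi^{(k)},X_i^*(r))\le\delta$ as soon as
\[
k\ge\frac{2\log(C/\delta)}{-\log(1-\mu\eta)}\qquad\text{or}\qquad
k\ge\frac2{\mu\eta}\log\frac{2GS_\eta\sqrt{2\eta H_0}}{\delta\mu\eta}.
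\]
\end{enumerate}
Moreover, all the iterates do lie in $B_i(r)$ if $F_i(\xi^{(0)})<r-C$.
\end{theorem}

This contains Theorem 2 of [MM]. Expanding the logarithms in part 3 gives the two
iteration counts stated there. For invariance, [MM] assumes
\[
F_i(\xi^{(0)})\le r-\rho_i,\qquad
\rho_i=\frac{G\sqrt{2\eta H_0}}{\sqrt{\amin}\,(1-q)},
\]
together with $\alpha>1$ and $\eta\ge4\alpha/(\mu(\alpha+1)^2)$, where
$\alpha=r^2\mu\amin/(2G^2H_0)$. The definition of $\alpha$ requires $H_0>0$, and
then $C<\rho_i$ by \eqref{eq:S}. So those hypotheses imply ours.

The last result compares the limit with the stored pattern.

\begin{theorem}[Accuracy of the minimizer and stability of the pattern]
\label{thm:stability}
Under Assumptions~\ref{asu:margin} and~\ref{asu:min}, with
$\theta=(N-1)e^{-\beta\Delta}$:
\begin{enumerate}
\item $\Se(X_i^*(r),X_i)\le\beta^{-1}\log(1+\theta)\le\theta/\beta$.
\item $\Se(X_i,\Phi_\eta(X_i))\le S_\eta\,\eta\,G^2\,\theta/(1+\theta)$ for
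$0<\eta\le\etaret$.
\end{enumerate}
\end{theorem}

\section{Conclusion}

The retrieval guarantees of [MM] need only two things from SHK geometry: the
formula for a step and the formula for the norm of the gradient. Distances can be
measured in $W_1$ at no cost in the constants. As in [MM], smoothness, the PL
inequality and uniqueness of the minimizer are hypotheses, and it would be useful
to derive them from conditions on the patterns.

\appendix
\section*{Appendix}

\section{First variations of the divergence and the energy}\label{app:variation}

By symmetry and uniqueness in (F1), $f_{\xi,\xi}-g_{\xi,\xi}$ is constant. Hence
the first variation of $\Se(\cdot,\nu)$ at $\xi$ is
$\phi_{\xi,\nu}=f_{\xi,\nu}-f_{\xi,\xi}$, up to a constant. Differentiating
\eqref{eq:potential} shows that $x-\nabla f_{\xi,\nu}(x)$ is a convex combination
of the atoms of $\nu$. So $\nabla\phi_{\xi,\nu}(x)$ is a difference of two points
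of $\Omega$, and $\phi_{\xi,\nu}$ is $D$-Lipschitz on the convex set $\Omega$.

The centered first variation of the energy \eqref{eq:energy} is
\[
u_\xi=\sum_{j=1}^Nw_j(\xi)\Big(\phi_{\xi,X_j}-\int\phi_{\xi,X_j}\,d\xi\Big),
\qquad w_j=\frac{e^{-\beta F_j}}{\sum_le^{-\beta F_l}}.
\]
It is $D$-Lipschitz and has $\xi$-mean zero, so
\begin{equation}\label{eq:u}
\|\nabla u_\xi\|\le D,\qquad|u_\xi|\le D^2\qquad\text{on }\Omega.
\end{equation}

\section{Spherical Hellinger Kantorovich gradient descent}\label{app:step}

Let $\xi=\sum_ma_m\delta_{x_m}\in\PM$. In coordinates, the retrieval step
$\Phi_t(\xi)=\operatorname{Ret}_\xi(-t\operatorname{grad}_{\mathrm{SHK}}E(\xi))$
of [MM] is the measure $\sum_ma_m'\delta_{x_m'}$ with
\begin{equation}\label{eq:step}
x_m'=x_m-t\nabla u_\xi(x_m),\qquad
a_m'=\frac{a_me^{h_m}}{\sum_na_ne^{h_n}},\qquad
h_m=-\frac t{\lambda^2}u_\xi(x_m).
\end{equation}
The SHK norm of the gradient, which we call $\Gamma(\xi)$, is given by
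\[
\Gamma(\xi)^2=\sum_ma_m\big(\|\nabla u_\xi(x_m)\|^2+\lambda^{-2}u_\xi(x_m)^2\big).
\]
Call $t\ge0$ \emph{admissible} at $\xi$ if
\begin{equation}\label{eq:admissible}
\max_m\|x_m'-x_m\|<\tfrac12\min\{d_\partial(x),\sep(x)-\Dsep\},\qquad
\|h\|_\infty<\tfrac12\log\frac{\min_ma_m}{\amin}.
\end{equation}
This is the domain on which [MM] defines the retraction. For such $t$ we have
$\Phi_t(\xi)\in\PM$: the first condition keeps the atoms separated and inside
$\Omega$, and the second gives $a_m'\ge a_me^{-2\|h\|_\infty}>\amin$.

\section{Assumptions for the analysis of retrieval}\label{app:assumptions}

These are the assumptions of [MM], except that we require smoothness only in the
direction of the negative gradient.

\begin{asu}[Margin]\label{asu:margin}
For some $\Delta>0$, we have $F_j-F_i\ge\Delta$ on $B_i(r)$ for all $j\ne i$.
\end{asu}

\begin{asu}[Smoothness]\label{asu:smooth}
For some $L>0$, all $\xi\in B_i(r)$ and all $t$ admissible at $\xi$,
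\[
E(\Phi_t(\xi))\le E(\xi)-t\,\Gamma(\xi)^2+\tfrac12Lt^2\,\Gamma(\xi)^2 .
\]
\end{asu}

\begin{asu}[Unique minimizer]\label{asu:min}
$E$ has exactly one minimizer $X_i^*(r)$ on $B_i(r)$.
\end{asu}

\begin{asu}[PL inequality]\label{asu:PL}
For some $\mu>0$, we have $\frac12\Gamma^2\ge\mu\,(E-E_i^*(r))$ on $B_i(r)$.
\end{asu}

\section{Sampling algorithm}\label{app:sampling}

The random model of [MM] is as follows. Suppose that $\Omega$ contains the closed
Euclidean ball of center $c$ and radius $R$. Let $0<\sigma<R/4$ and
$R_0=R-2\sigma$. Draw independent uniform sign vectors
$\omega_1,\dots,\omega_N\in\{\pm1\}^d$. For each $i$ draw, from arbitrary laws, a
probability vector $b_i$ with entries above $\amin$, and points
$z_{i,1},\dots,z_{i,M}$ of norm less than $\sigma$ with $\sep(z_i)>\Dsep$ (such
points are assumed to exist). The pattern $X_i$ has weights $b_i$ and atoms
\[
y_{i,m}=v_i+z_{i,m}-\sum_nb_{i,n}z_{i,n},\qquad
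v_i=c+\frac{R_0}{\sqrt d}\,\omega_i .
\]
Its mean is $v_i$. It lies in $\PM$ because $\|y_{i,m}-c\|\le R_0+2\sigma=R$ and
$\sep(y_i)=\sep(z_i)$.

\section{Proof of main theoretical results}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:capacity}}

The probabilistic step is that of [MM]. We combine it with the centering identity
of \citet[Proposition 5.6]{lavenant2024riemannian}, whose proof we include.

\begin{proof}
Write $\bar\xi$ for the mean of $\xi$ and $\xi^\circ$ for its translate with mean
zero. Centering both marginals of a coupling of $\xi$ and $\nu$ lowers its
transport cost by $\frac12\|\bar\xi-\bar\nu\|^2$ and preserves its KL term. In
particular the self-transport costs are unchanged. With (F2), this gives
\begin{equation}\label{eq:center}
F_j(\xi)=\tfrac12\|\bar\xi-v_j\|^2+\Se(\xi^\circ,X_j^\circ)
\ge\tfrac12\|\bar\xi-v_j\|^2 .
\end{equation}
For $i\ne j$ we have
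$\|v_i-v_j\|^2=2R_0^2(1-\langle\omega_i,\omega_j\rangle/d)$, and
$\langle\omega_i,\omega_j\rangle$ is a sum of $d$ independent uniform signs. Hence
\[
\mathbb P\big(\|v_i-v_j\|<d_{\min}\big)
=\mathbb P\big(\langle\omega_i,\omega_j\rangle>\gamma d\big)
\le e^{-\gamma^2d}(\cosh\gamma)^d\le e^{-\gamma^2d/2}.
\]
So, outside an event of probability at most $\frac12N^2e^{-\gamma^2d/2}\le p$, all
the means are at least $d_{\min}$ apart. If then $\xi\in B_i(r)$,
\eqref{eq:center} gives $\|\bar\xi-v_i\|\le d_{\min}/4$, and therefore
$F_j(\xi)\ge\frac12(\frac34d_{\min})^2\ge r+\Delta$ for $j\ne i$. Both claims
follow.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Write $B=B_i(r)$ and $H=E-E_i^*(r)$. We use
Lemmas~\ref{lem:lip}--\ref{lem:step}, which are proved directly below.

\emph{One step.} Let $\xi\in B$ and $0\le t\le\eta$. By Lemmas~\ref{lem:match}
and~\ref{lem:step}, $t$ is admissible, so $\Phi_t(\xi)\in\PM$. If moreover
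$\Phi_t(\xi)\in B$, then Assumptions~\ref{asu:smooth} and~\ref{asu:PL} give
\[
0\le H(\Phi_t(\xi))\le H(\xi)-\tfrac t2\,\Gamma(\xi)^2\le(1-\mu t)H(\xi).
\]
Thus $t\,\Gamma(\xi)\le\sqrt{2\eta H(\xi)}$, and a full step within $B$
multiplies $H$ by at most $q^2$. By Lemma~\ref{lem:step}, whenever
$\xi^{(0)},\dots,\xi^{(k)}$ and $\Phi_t(\xi^{(k)})$ all lie in $B$,
\begin{equation}\label{eq:key}
D\,W_1\big(\xi^{(k)},\Phi_t(\xi^{(k)})\big)
\le GS_\eta\sqrt{2\eta H_0}\;q^k=C(1-q)q^k .
\end{equation}

\emph{Convergence.} Suppose that all the iterates lie in $B$. By \eqref{eq:key}
with $t=\eta$, they form a Cauchy sequence in $B$, which is compact by
Lemma~\ref{lem:match}. Summing \eqref{eq:key}, the limit $\xi^\infty\in B$
satisfies $D\,W_1(\xi^{(k)},\xi^\infty)\le Cq^k$. Since $H$ is continuous and
$H(\xi^{(k)})\le q^{2k}H_0$, we have $H(\xi^\infty)=0$, so $\xi^\infty=X_i^*(r)$
by Assumption~\ref{asu:min}. This proves part 2, and Lemma~\ref{lem:lip} with
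$\nu=X_i^*(r)$ gives part 1 because $\Se(\nu,\nu)=0$. In part 3, the first
condition is $Cq^k\le\delta$. The second implies it because
$q^k\le e^{-\mu\eta k/2}$ and $1-q\ge\mu\eta/2$.

\emph{Invariance.} Suppose that $\xi^{(k+1)}$ is the first iterate outside $B$.
It lies in $\PM$, so $F_i(\xi^{(k)})\le r<F_i(\xi^{(k+1)})$. By continuity,
$F_i(\Phi_t(\xi^{(k)}))=r$ for some $t\in[0,\eta)$. This partial step ends in
$B$, so \eqref{eq:key} applies to it and to the $k$ full steps before it. By
Lemma~\ref{lem:lip},
\[
r-F_i(\xi^{(0)})\le D\,W_1\big(\xi^{(0)},\Phi_t(\xi^{(k)})\big)
\le\sum_{j=0}^kC(1-q)q^j\le C .
\]
This is impossible when $F_i(\xi^{(0)})<r-C$.
\end{proof}

\subsubsection{Auxiliary results for proving Theorem \ref{thm:main}}

\begin{lemma}[Lipschitz bound in $W_1$]\label{lem:lip}
For finitely supported probability measures on $\Omega$,
\[
|\Se(\xi',\nu)-\Se(\xi,\nu)|\le D\,W_1(\xi,\xi').
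\]
In particular, each $F_j$ is $W_1$-continuous, and hence so is $E$.
\end{lemma}

\begin{proof}
By the mean value theorem on the segment $(1-t)\xi+t\xi'$, the difference equals
$\int\phi_{\zeta,\nu}\,d(\xi'-\xi)$ for some $\zeta$ on that segment. The function
$\phi_{\zeta,\nu}$ is $D$-Lipschitz by Appendix~\ref{app:variation}.
\end{proof}

Call $\xi\in\PM$ \emph{matched} if its atoms can be labeled so that
$\|x_m-y_{i,m}\|<\delta_i$ and $|a_m-b_{i,m}|<\tau_i$ for all $m$. A matched
measure has the uniform margins
\begin{equation}\label{eq:margins}
a_m>\bmin-\tau_i>\amin,\qquad d_\partial(x)>d_i^\partial-\delta_i>0,\qquad
\sep(x)>s_i-2\delta_i>\Dsep .
\end{equation}

\begin{lemma}[Matching of atoms in the basin]\label{lem:match}
Under \eqref{eq:radius}, every $\xi\in B_i(r)$ is matched, and $B_i(r)$ is
$W_1$-compact.
\end{lemma}

\begin{proof}
The diagonal coupling gives
$\OT(\xi,\xi)\le\varepsilon\sum_ma_m\log(1/a_m)\le\varepsilon\log M$, and likewise
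for $X_i$. So the optimal coupling $P$ of $\xi$ and $X_i$ satisfies
\[
\sum_{m,n}P_{mn}\|x_m-y_{i,n}\|^2\le2\OT(\xi,X_i)\le2(r+\varepsilon\log M)
<\min\Big\{\amin\delta_i^2,\;\frac{\tau_i(s_i-\delta_i)^2}2\Big\}.
\]
Each $y_{i,n}$ receives mass greater than $\amin$, so the open ball of radius
$\delta_i$ around it contains an atom of $\xi$. These $M$ balls are disjoint and
there are $M$ atoms, so we may label the atoms with
$\|x_m-y_{i,m}\|<\delta_i$. Then $\|x_m-y_{i,n}\|>s_i-\delta_i$ for $m\ne n$, so
the off-diagonal mass of $P$ is less than $\tau_i/2$. This mass bounds
$|a_m-b_{i,m}|=|\sum_{n\ne m}(P_{mn}-P_{nm})|$, so $\xi$ is matched.

Any sequence in $B_i(r)$ has a subsequence whose weights and atoms converge. The
limit is in $\PM$ by \eqref{eq:margins}, and in $B_i(r)$ by continuity of $F_i$.
\end{proof}

\begin{lemma}[Size of one retrieval step]\label{lem:step}
If $\xi$ is matched and $0\le t\le\eta\le\etaret$, then $t$ is admissible at
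$\xi$ and
\[
D\,W_1(\xi,\Phi_t(\xi))\le GS_\eta\,t\,\Gamma(\xi).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:u}, the step \eqref{eq:step} has $\|x_m'-x_m\|\le\eta D$ and
$|h_m|\le\eta D^2/\lambda^2$. With \eqref{eq:margins} and the definition of
$\etaret$, this gives \eqref{eq:admissible}.

Since $\sum_na_nh_n=0$, Jensen's inequality gives $\sum_na_ne^{h_n}\ge1$. Hence,
by \eqref{eq:S},
\[
a_m'-a_m\le a_m(e^{h_m}-1)\le a_m|h_m|e^{|h_m|}\le S_\eta\,a_m|h_m| .
\]
Let $\varphi$ be 1-Lipschitz on $\Omega$, shifted so that $0\le\varphi\le D$. Then
\begin{align*}
\int\varphi\,d(\Phi_t(\xi)-\xi)
&=\sum_ma_m\big(\varphi(x_m')-\varphi(x_m)\big)+\sum_m(a_m'-a_m)\varphi(x_m')\\
&\le S_\eta\,t\sum_ma_m\Big(\|\nabla u_\xi(x_m)\|
+\frac D\lambda\cdot\frac{|u_\xi(x_m)|}\lambda\Big)
\le S_\eta\,t\,\sqrt{1+D^2/\lambda^2}\;\Gamma(\xi),
\end{align*}
by $S_\eta\ge1$ and the Cauchy--Schwarz inequality. Take the supremum over
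$\varphi$ and multiply by $D$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:stability}}

The argument follows [MM], with Lemmas~\ref{lem:lip} and~\ref{lem:step} in place
of the Riemannian estimates.

\begin{proof}
We have $F_i=E+\beta^{-1}\log(1/w_i)$, and Assumption~\ref{asu:margin} gives
$1\le1/w_i\le1+\theta$ on $B_i(r)$. Part 1 follows because
$E(X_i^*(r))\le E(X_i)\le F_i(X_i)=0$.

For part 2, $\phi_{X_i,X_i}=0$, so at $\xi=X_i$ both bounds in \eqref{eq:u}
improve by the factor $1-w_i(X_i)\le\theta/(1+\theta)$. Thus
$\Gamma(X_i)\le G\theta/(1+\theta)$. Since $X_i$ is matched and $\Se$ is
symmetric, Lemmas~\ref{lem:lip} and~\ref{lem:step} give
\[
\Se(X_i,\Phi_\eta(X_i))\le GS_\eta\,\eta\,\Gamma(X_i)
\le S_\eta\,\eta\,G^2\frac{\theta}{1+\theta}.\qedhere
\]
\end{proof}

\end{document}
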